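\documentclass{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Lt}[1]{\|#1\|_{L_2}}
\newcommand{\Lo}[1]{\|#1\|_{L_1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[PhaseLift for partially coherent light]{PhaseLift for Partially Coherent Light: Uniform Stable Low-Rank Recovery from Coded Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A partially coherent wave with $r$ modes is described by an $n\times n$ positive semidefinite matrix $X_0$ of rank $r$. We prove that PhaseLift recovers such matrices from coded diffraction patterns (CDP) with the error bound known for independent Gaussian measurements. In the standard model of bounded i.i.d.\ masks, one draw of $L=O(r\log^7n)$ masks works, with high probability, for all $X_0\succeq0$ at once. Under any noise of Euclidean norm at most $\tau$, the Frobenius error is at most $3\tau/\sqrt{nL}$, plus a term that vanishes when $X_0$ has rank at most $r$. No incoherence or condition number is involved, and at least $r$ masks are necessary. For $r=1$, $O(\log^4n)$ masks suffice and the bound is the one conjectured by Soltanolkotabi. The main step is a restricted lower isometry for the CDP map on all Hermitian matrices. We also treat a Gaussian Schell-model beam of known coherence length $n/s$. There, up to logarithmic factors, $s$ masks are necessary and sufficient for stable recovery of the mutual intensity of every object.
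\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $f_k=(e^{2\pi ikt/n})_{t=1}^n$, $1\le k\le n$, be the Fourier vectors, and let $d_1,\dots,d_L\in\C^n$ be known masks. Put
\[
a_{k,l}=\operatorname{diag}(d_l)f_k,\qquad m=nL .
\]
The coded diffraction patterns of a coherent wave $x_0\in\C^n$ are the intensities $|a_{k,l}^*x_0|^2$ \cite{CLS}. A partially coherent wave consists of modes $x_1,\dots,x_r$ that do not interfere with each other. Their intensities add, and the detector records
\begin{equation}\label{eq:model}
y_{k,l}=\sum_{j=1}^r|a_{k,l}^*x_j|^2+w_{k,l}=a_{k,l}^*X_0a_{k,l}+w_{k,l},\qquad X_0=\sum_{j=1}^rx_jx_j^*.
\end{equation}
Here $w\in\R^m$ is noise. The matrix $X_0$ is called the mutual intensity of the wave.

For Hermitian $X$, write $\A(X)=(a_{k,l}^*Xa_{k,l})_{k,l}\in\R^m$, so that $y=\A(X_0)+w$. Given a bound $\|w\|_2\le\tau$, the PhaseLift program \cite{CSV,CLS} is
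\begin{equation}\label{eq:PL}
\min_{X\succeq0}\ \tr X\qquad\text{subject to}\qquad\|\A(X)-y\|_2\le\tau .
\end{equation}
This paper addresses one question.

\emph{How many masks does \eqref{eq:PL} need to recover every wave with $r$ modes, with an error proportional to the average noise level $\tau/\sqrt m$?}

\subsection{Motivation}
The theory of PhaseLift for CDP was developed for $r=1$ and a signal fixed before the masks are drawn. Exact recovery was proved with $O(\log^4n)$ masks by Cand\`es, Li and Soltanolkotabi \cite{CLS}, with $O(\log^2n)$ masks by Gross, Krahmer and Kueng \cite{GKK}, and with $O(\log n)$ masks by Huang and Li \cite{HL}. The last paper leaves simultaneous recovery of all signals as an open problem.

For noisy data, Soltanolkotabi \cite[p.~173]{Sol} conjectured the bound
\begin{equation}\label{eq:conj}
\|\hat X-X_0\|_F\le C\,\tau/\sqrt m .
\end{equation}
Huang, Wen and Zhang \cite{HWZ}, whose work is our starting point, used an exact dual certificate to bound the error by $C\|x_0\|_2(\tau\log n/\sqrt m)^{1/2}$. Cai, Jin, Wu and Xia \cite{CJWX} then obtained $C\tau\log^2n/\sqrt m$ with $O(\log n)$ masks. Both results concern a fixed coherent signal.

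In experiments, however, coherence is limited. The size of the source, vibration of the sample and blurring in the detector all lead to the model \eqref{eq:model} with $r>1$ \cite{Whi,TM}. If the extra modes are treated as noise, the error does not decrease as the data improve. One therefore wants a guarantee for matrices. Counting parameters suggests that about $r$ masks should suffice.

Two facts stand in the way. First, the $m$ measurements come from only $L$ independent masks, so methods that treat the measurements as independent do not apply. Second, $\A$ has no restricted isometry property when $L\ll n$: the matrix $Z=a_{k,l}a_{k,l}^*$ typically has $\|\A(Z)\|_2/\sqrt m\gtrsim\sqrt{n/L}\,\|Z\|_F$. Nor can stability be taken for granted once exact recovery is known. For blind deconvolution and matrix completion, nuclear norm minimization can amplify small noise by a power of the dimension \cite{KS}, a comparison raised in \cite{HWZ}. We show that this does not happen for CDP, at any rank.

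\subsection{Related work}

\subsubsection{Low-rank recovery from independent measurements}
For independent Gaussian vectors, Cand\`es and Li \cite{CL} proved \eqref{eq:conj} with $m=O(n)$. Uniform stable recovery of rank-$r$ matrices from $O(rn)$ such measurements was established in \cite{CCG,CZ,KRT}. Kabanava, Kueng, Rauhut and Terstiege \cite{KKRT} showed that for $X_0\succeq0$ it is enough to fit the data by a positive semidefinite matrix. Liu \cite{Liu} proved a restricted isometry property for $O(rn\log^6n)$ independently sampled Pauli observables.

\subsubsection{Recovery from dependent measurements}
Kueng \cite{Kue} studied low-rank recovery from a few random orthonormal bases, where the measurements also come in dependent groups. Krahmer, Mendelson and Rauhut \cite{KMR} handled partial random circulant matrices by chaining in the operator norm. Their theorem is the tool with which \cite{CJWX} controls the large CDP measurements. It concerns measurements that are linear in the random vector, whereas $\A(Z)$ is quadratic in the masks. We know of no published CDP guarantee that is uniform over all matrices of rank $r$.

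\subsection{Our contributions}
We use the mask model of \cite{CLS,HWZ}, scaled to unit variance, and assume $n\ge3$ throughout.

\begin{assumption}\label{as:mask}
The entries $d_l(t)$ are independent copies of a symmetric complex random variable $d$ with
\[
\E d^2=0,\qquad\E|d|^2=1,\qquad\E|d|^4=2,\qquad|d|\le M .
\]
\end{assumption}

The octanary masks of \cite{CLS} are an example. For $1\le r\le n$ define
\[
L_0(r)=\log^4n+r\,\log^3n\,\log^4(3r\log n).
\]
Thus $L_0(r)=O(r\log^7n)$ and $L_0(1)=O(\log^4n)$. Let $X_{0,r}$ denote a best rank-$r$ approximation of $X_0$. The constants $C$ and $C_0$ below depend only on $M$.

\begin{theorem}\label{th:main}
Let the masks satisfy Assumption \ref{as:mask}, let $1\le r\le n$ be an integer, and let $L\ge C_0L_0(r)$. With probability at least $1-m^{-10}$, the following holds for all $X_0\succeq0$, all $\tau\ge0$ and all $w$ with $\|w\|_2\le\tau$. Every feasible point $\hat X$ of \eqref{eq:PL} with $y=\A(X_0)+w$ satisfies
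\begin{equation}\label{eq:main}
\|\hat X-X_0\|_F\le\frac{3\tau}{\sqrt m}+\frac{\|X_0-X_{0,r}\|_*}{\sqrt r}.
\end{equation}
\end{theorem}

\begin{remark}
The number of masks is optimal up to the logarithmic factors. For a diagonal matrix, each pattern is constant in $k$. Hence, for any choice of $L<r$ masks, two distinct nonnegative diagonal matrices supported on the first $r$ coordinates give the same data.

For $r=1$, the theorem proves \eqref{eq:conj} for all signals at once from $O(\log^4n)$ masks, the number used in \cite{Sol}. It removes the factor $\log^2n$ from the error bound of \cite{CJWX}, but uses more masks than that paper.
\end{remark}

\begin{remark}
The cause of the decoherence need not be known. Suppose that the patterns of $x_0$ are cyclically convolved with an unknown probability vector $h$ with $r$ nonzero entries. This is \eqref{eq:model} with
\[
X_0(t,t')=\hat h(t-t')\,x_0(t)\overline{x_0(t')},\qquad\hat h(t)=\sum_jh(j)e^{2\pi ijt/n}.
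\]
So \eqref{eq:PL} recovers $X_0$ with no calibration of $h$. If $\hat h(1)>0$ and $x_0$ has no zero entry, the main diagonal and first off-diagonal of $X_0$ determine $x_0$ up to a global phase.
\end{remark}

Theorem \ref{th:main} follows from an inequality that holds for all Hermitian matrices. Define
\[
\tn Z=\bigl(\|Z\|_F^2+(\tr Z)^2\bigr)^{1/2}.
\]
Under Assumption \ref{as:mask}, $\E\|\A(Z)\|_2^2=m\tn Z^2$.

\begin{theorem}\label{th:iso}
Let the masks satisfy Assumption \ref{as:mask} and let $L\ge\log^4n$. With probability at least $1-m^{-10}$, for all Hermitian $Z$ and all $0<\delta<1$,
\begin{equation}\label{eq:iso}
\frac{\|\A(Z)\|_2}{\sqrt m}\ge(1-\delta)\tn Z-\frac C{\delta^3}\,\frac{\log^{3/2}(2m)\log^2(3L)}{\sqrt L}\,\|Z\|_* .
\end{equation}
\end{theorem}

\begin{remark}
The proofs of these two theorems use only that $|f_k(t)|=1$ and $\sum_kf_kf_k^*=nI_n$. They cover multidimensional Fourier transforms and the Walsh--Hadamard transform.

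The condition $\E|d|^4=2$ is used only for the diagonal of $Z$. If it is replaced by $|d|=1$, then $\A$ maps the diagonal part of $Z$ to the constant $\tr Z$. So \eqref{eq:iso} holds with left side $(\|\A(Z)\|_2^2/m+\sum_tZ_{tt}^2)^{1/2}$. In this case each mask defines an orthogonal basis. With high probability, $C_0L_0(r)$ such bases and the standard basis thus determine every quantum state of rank at most $r$ among all states.
\end{remark}

For random noise the error is linear in the noise level and decreases with $L$.

\begin{theorem}\label{th:gauss}
Under the assumptions of Theorem \ref{th:main} on the masks, let $w\sim\mathcal N(0,\sigma^2I_m)$ be independent of them. With probability at least $1-2n^{-10}$, the following holds for all $X_0\succeq0$ of rank at most $r$. Every minimizer $\hat X$ of $\|\A(X)-y\|_2$ over $X\succeq0$, with $y=\A(X_0)+w$, satisfies
\[
\|\hat X-X_0\|_F\le C\sigma\sqrt{\frac{r\log n}L}.
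\]
\end{theorem}

For $r=1$, the corresponding bound in \cite{HWZ} has order $\|x_0\|_2\,\sigma^{1/2}L^{-1/4}\log n$.

Finally, we consider the Gaussian Schell model, a standard description of a partially coherent beam. If an object $x_0$ is uniformly illuminated with coherence length $b$, the mutual intensity is the entrywise product
\[
\Gamma\circ x_0x_0^*,\qquad\Gamma_{tt'}=e^{-(t-t')^2/(2b^2)}.
\]
This matrix generally has full rank. The next theorem shows that, when $\Gamma$ is known, there is still no approximation term, and that the number of masks is governed by $n/b$.

\begin{theorem}\label{th:schell}
Let $n=sb$ with integers $b\ge1$ and $s\ge2$.
\begin{enumerate}
\item[(i)] Let the masks satisfy Assumption \ref{as:mask} and let $L\ge C_0L_0(s)$. With probability at least $1-m^{-10}$, the following holds for all $x_0\in\C^n$ and all $y=\A(\Gamma\circ x_0x_0^*)+w$ with $\|w\|_2\le\tau$. Every $\hat X\succeq0$ with $\|\A(\Gamma\circ\hat X)-y\|_2\le\tau$ satisfies
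\[
\|\Gamma\circ(\hat X-x_0x_0^*)\|_F\le3\tau/\sqrt m .
\]
\item[(ii)] In the situation of {\rm(i)}, suppose that $\|x_0\|_2=1$ and that each of the $s$ consecutive blocks of $x_0$ of length $b$ has squared norm at least $\chi/s$, where $\chi>0$. Then one can compute from $\hat X$ a vector $\hat x$ with
\[
\dist(\hat x,x_0)\le C\chi^{-1}s^{3/2}\,\tau/\sqrt m .
\]
\item[(iii)] For any $L\le s$ masks with entries bounded by $M$, there are orthonormal $x_+,x_-\in\C^n$ such that $Z=\Gamma\circ(x_+x_+^*-x_-x_-^*)$ satisfies
\[
\|\A(Z)\|_\infty\le7M^2n^3e^{-s^2/(18L^2)}\,\|Z\|_F .
\]
\end{enumerate}
\end{theorem}

By (iii), no bounded masks and no algorithm achieve the accuracy in (i) when $L\le cs/\sqrt{\log n}$, for a small $c=c(M)>0$.

\subsection{Notations}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\dist(x,x')=\min_{|\zeta|=1}\|x-\zeta x'\|_2$. A single index $i$ stands for $(k,l)$. For vectors indexed by $i$ we use normalized norms and, for real vectors, a normalized inner product:
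\[
\|y\|_{L_p}=\Bigl(\frac1m\sum_i|y_i|^p\Bigr)^{1/p},\qquad\langle y,z\rangle=\frac1m\sum_iy_iz_i .
\]
The $L_2$ distance from $y$ to a set $\mathcal C$ is $\dist_2(y,\mathcal C)$. The clipping $[z]_T$ is the nearest point to $z$ in the disc of radius $T$, applied entrywise to vectors. We put $\Phi u=(a_i^*u)_i$. Vectors and matrices indexed by subsets of $\{1,\dots,n\}$ are extended by zero. The constant $C$ depends only on $M$ and may change from line to line.

\subsection{Organization}
Section \ref{sec:pre} states the probabilistic tools and some estimates for vectors. Section \ref{sec:proof} proves an approximate orthogonality property of the CDP map and deduces the theorems. Section \ref{sec:disc} lists open questions. The appendix proves the vector estimates.

\section{Preliminaries}\label{sec:pre}

\subsection{Probabilistic tools}
The first lemma is the usual consequence of Talagrand's convex distance inequality.

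\begin{lemma}[{\cite[Theorem 4.1.1]{Tal}}]\label{le:tal}
Let $\xi$ have independent complex entries bounded by $M$. Let $\varphi$ be convex and $K$-Lipschitz in the Euclidean norm, with $\PP(\varphi(\xi)\le\alpha)\ge1/2$. Then $\PP(\varphi(\xi)>\alpha+4MK\sqrt x)\le2e^{-x}$ for all $x>0$.
\end{lemma}

\begin{lemma}[{\cite[Theorems 1.2 and 1.3]{Tro}}]\label{le:tropp}
{\rm(i)} If $B_1,\dots,B_k$ are independent centered $p\times q$ random matrices with $\|B_j\|\le K$, then
\[
\PP\Bigl(\Bigl\|\frac1k\sum_jB_j\Bigr\|\ge x\Bigr)\le(p+q)e^{-kx^2/(8K^2)}.
\]
{\rm(ii)} If $A_j$ are fixed $n\times n$ Hermitian matrices with $\|\sum_jA_j^2\|\le v$, and $g_j$ are independent standard Gaussians, then $\PP(\|\sum_jg_jA_j\|\ge x)\le2ne^{-x^2/(2v)}$.
\end{lemma}

The third is the matrix deviation inequality on the $\ell_1$ ball.

\begin{lemma}[\cite{LMPV}]\label{le:dev}
Let $A\in\R^{L\times N}$ have independent, centered, isotropic rows of sub-Gaussian norm at most $K$. With probability at least $1-2e^{-x}$, for all $z\in\R^N$,
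\[
\bigl|\,\|Az\|_2-\sqrt L\,\|z\|_2\bigr|\le CK^2\sqrt{\log(2N)+x}\;\|z\|_1 .
\]
\end{lemma}

\subsection{Single rows, diagonal matrices and large measurements}
We now suppose that Assumption \ref{as:mask} holds and $L\ge\log^4n$. Set
\[
\lambda=\log(2m),\qquad\omega=\log(3L),\qquad\gamma=\frac{\omega^2\lambda}{\sqrt L},\qquad\varepsilon=\sqrt\lambda\,\gamma .
\]
Then $1\le\omega\le\lambda$ and $\lambda^4\le CL$. The last term of \eqref{eq:iso} is $C\delta^{-3}\varepsilon\|Z\|_*$. Parseval's identity gives
\begin{equation}\label{eq:pars}
\frac1n\sum_k|a_{k,l}^*u|^2=\sum_t|d_l(t)|^2|u(t)|^2\le M^2\|u\|_2^2 .
\end{equation}

\begin{lemma}\label{le:vec}
There is $C_1=C_1(M)\ge1$ such that, with
\[
T=C_1\sqrt{\lambda\omega},\qquad\eta=C_1\lambda/\sqrt L,
\]
the following hold with probability at least $1-m^{-11}$.
\begin{enumerate}
\item[(a)] For all $t$ and all $u$ with $u(t)=0$,
$\bigl|\Lt{\A(e_tu^*+ue_t^*)}-\sqrt2\|u\|_2\bigr|\le\eta\|u\|_2$.
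\item[(b)] For all real diagonal $Z$, $\bigl|\Lt{\A(Z)}-\tn Z\bigr|\le\eta\|Z\|_*$.
\item[(c)] For all $u$ with $\|u\|_2\le1$, $\Lt{(|\Phi u|-T/2)_+}\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{sec:app}.
\end{proof}

Part (c) has two consequences. First, for $\|u\|_2,\|v\|_2\le1$,
\begin{equation}\label{eq:clip}
\Lt{\Phi u-[\Phi u]_T}\le\eta,\qquad\Lo{\Phi v\cdot(\Phi u-[\Phi u]_T)}\le2\eta^2\le C/\sqrt L .
\end{equation}
Indeed, put $g_u=(|\Phi u|-T/2)_+$. Then $|\Phi u-[\Phi u]_T|\le g_u$. Wherever the left side is nonzero, $g_u>T/2$ and so $|\Phi v|\le g_u+g_v$.

Second, apply (c) to each row of a matrix $B$ and use the triangle inequality in $\ell_2$ over the rows. This gives
\begin{equation}\label{eq:rows}
\frac1m\sum_i\bigl(\|Ba_i\|_2-T\|B\|_F\bigr)_+^2\le\eta^2\|B\|_F^2 .
\end{equation}

We also need two elementary facts. If $\rho_1\ge\dots\ge\rho_n\ge0$ have sum at most $1$, and $\kappa_j=(2^j\rho_{2^j})^{1/2}$ for $0\le j\le\log_2n$, then $\sum_j\kappa_j^2\le3$. Hence
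\begin{equation}\label{eq:dyadic}
\sum_j\kappa_j\le C\sqrt\lambda .
\end{equation}
For $x,x',\alpha\ge0$,
\begin{equation}\label{eq:elem}
|x^2-x'^2|\le\alpha(x+x')+\alpha^2\quad\Longrightarrow\quad|x-x'|\le2\alpha .
\end{equation}

\section{Proof of Main Results}\label{sec:proof}

The plan is to cut $Z$ into $O(\log n)$ off-diagonal blocks. The measurements of one block are linear in the mask entries indexed by its rows. We show that, after a small modification, they are bounded and nearly orthogonal to the measurements of every matrix that avoids those rows. Pythagoras' theorem then reduces \eqref{eq:iso} to Lemma \ref{le:vec}(a). The chaining below combines Maurey's empirical method \cite{Mau} with matrix concentration, as in \cite{RV,Liu,KMR}. Discarding large CDP measurements is an idea used in \cite{CLS,GKK,CJWX}.

Call $(N,I,J)$ \emph{admissible} if $1\le N\le2n$ is an integer and $I,J\subset\{1,\dots,n\}$ are disjoint with $|I|+|J|\le N$. For each $J$, fix a $1/2$-net $\mathcal U_J$ of the unit ball of $\C^J$ with at most $25^{|J|}$ points. That ball is contained in $2\operatorname{conv}\mathcal U_J$. An \emph{atom} for $(N,I,J)$ is a pair
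\[
(v,u),\qquad v\in N^{-1/2}\{0,\pm1,\pm\sqrt{-1}\}^I,\quad u\in\mathcal U_J .
\]
There are at most $25^N$ atoms, and each has $\|v\|_2,\|u\|_2\le1$. For a probability measure $\mu$ on the atoms, define
\[
B_\mu=\E_\mu\,vu^*,\qquad c_i=\E_\mu\,\overline{[a_i^*u]_T}\;v,\qquad z_\mu=\bigl(2\re a_i^*c_i\bigr)_i .
\]
The vectors $c_i\in\C^I$ depend only on $\mu$ and on the mask entries in $J$. Without the clipping, $c_i$ would be $B_\mu a_i$ and $z_\mu$ would be $\A(B_\mu+B_\mu^*)$. We have $\|B_\mu\|_F\le\|B_\mu\|_*\le1$. On the event of Lemma \ref{le:vec}, \eqref{eq:clip} gives
\begin{equation}\label{eq:close}
\Lo{z_\mu-\A(B_\mu+B_\mu^*)}\le\frac C{\sqrt L},\qquad\frac1m\sum_i\|c_i-B_\mu a_i\|_2^2\le\eta^2 .
\end{equation}

Say that a Hermitian matrix \emph{avoids} $I$ if its rows and columns indexed by $I$ vanish. With $C_2=C_2(M)$ sufficiently large, let
\[
\mathcal C_I=\Bigl\{z\in\R^m:\ \|z\|_\infty\le1,\ \ |\langle z,\A(Y)\rangle|\le C_2\sqrt{\lambda/L}\,\|Y\|_*\ \text{for all $Y$ avoiding $I$}\Bigr\}.
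\]
This set is convex and symmetric, and it depends only on the mask entries outside $I$.

\begin{lemma}\label{le:key}
There is $\Lambda\le C\omega^2\sqrt\lambda$ such that, with probability at least $1-m^{-10}$, the conclusions of Lemma \ref{le:vec} hold and
\[
\dist_2\bigl(z_\mu,\ \Lambda\|B_\mu\|_F\,\mathcal C_I\bigr)\le C\gamma
\]
for all admissible $(N,I,J)$ and all $\mu$.
\end{lemma}

\begin{proof}
Let $j_*=\lceil\log_2L\rceil$. Fix an admissible triple and a number $\phi\in\{1,2^{-1},\dots,2^{-j_*}\}$. Condition on all mask entries outside $I$, and let $\xi=(\overline{d_l(t)})_{l\le L,\,t\in I}$. Then $z_\mu=2\re R_\mu\xi$, where
\[
(R_\mu\xi)_{k,l}=\sum_{t\in I}\xi_{l,t}\,\overline{f_k(t)}\,c_{k,l}(t).
\]
Let $\mathcal R$ be the set of operators $R_\mu$ for which
\begin{equation}\label{eq:class}
\frac1m\sum_i\bigl(\|c_i\|_2-T\phi\bigr)_+^2\le4\eta^2 .
\end{equation}
After the conditioning, $\mathcal R$ and $\mathcal C_I$ are deterministic. Also $0\in\mathcal R$.

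\emph{Step 1: a single operator.} Put $\theta=C\sqrt\omega\,T\phi$. We claim that each $R\in\mathcal R$ satisfies
\begin{equation}\label{eq:single}
\PP\bigl(\dist_2(2\re R\xi,\ \theta\,\mathcal C_I)\le C\eta\bigr)\ge3/4 .
\end{equation}
Let $c_i'$ be the nearest point to $c_i$ of Euclidean norm at most $T\phi$, and let $z_i=[2\re a_i^*c_i']_\theta$. By \eqref{eq:class}, replacing $c_i$ by $c_i'$ changes $2\re R\xi$ by a vector whose expected squared $L_2$ norm is at most $16\eta^2$. By Hoeffding's inequality, $2\re a_i^*c_i'$ is sub-Gaussian with parameter $2MT\phi$. So the clipping changes it by at most $T^2/L\le\eta^2$ in mean square, if the constant in $\theta$ is large. Markov's inequality now gives $\Lt{2\re R\xi-z}\le C\eta$ with probability at least $7/8$.

Let $P$ be the coordinate projection onto the complement of $I$, and set
\[
W_l=\frac1n\sum_kz_{k,l}\,Pa_{k,l}a_{k,l}^*P .
\]
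The matrix $W_l$ is an odd function of the symmetric vector $(\xi_{l,t})_{t\in I}$. Thus the $W_l$ are independent and centered. By \eqref{eq:pars}, $\|W_l\|\le M^2\theta$. Lemma \ref{le:tropp}(i) gives $\|L^{-1}\sum_lW_l\|\le C_2\theta\sqrt{\lambda/L}$ with probability at least $7/8$. If $Y$ avoids $I$, then $\langle z,\A(Y)\rangle=L^{-1}\sum_l\tr(W_lY)$. Hence $z\in\theta\,\mathcal C_I$ on this event, and \eqref{eq:single} follows.

\emph{Step 2: nets.} Measure operators in the norm from $\ell_2$ to $L_2$. If $\mu$ is a point mass, Parseval's identity gives
\[
\|R_\mu\|\le\Delta:=T/\sqrt{LN}.
\]
A general $R_\mu$ is the mean of such operators. Draw $2^j\lceil\lambda\rceil$ atoms independently from $\mu$ and average their operators. These matrices have size $m\times L|I|$, and $m+L|I|\le e^\lambda$. By Lemma \ref{le:tropp}(i), the average is within $6\Delta2^{-j/2}$ of $R_\mu$ with positive probability. The number of possible averages is at most $25^{N2^j\lceil\lambda\rceil}$. After doubling the radius, we obtain nets $\mathcal R_j\subset\mathcal R$ of radius $12\Delta2^{-j/2}$ with
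\[
\log|\mathcal R_j|\le C2^jN\lambda,\qquad0\le j\le j_* .
\]

\emph{Step 3: chaining.} For $R\in\mathcal R$, let $R_j\in\mathcal R_j$ be a nearest point, and put $R_{-1}=0$. A link $G=R_j-R_{j-1}$ has $\|G\|\le30\Delta2^{-j/2}$. There are at most $\exp(C2^jN\lambda)$ links at level $j$. The function
\[
\varphi_G(\xi)=\dist_2(2\re G\xi,\ 2\theta\,\mathcal C_I)
\]
is convex and $2\|G\|$-Lipschitz. Both ends of the link lie in $\mathcal R$, so \eqref{eq:single} gives $\varphi_G\le C\eta$ with probability at least $1/2$.

Apply Lemma \ref{le:tal} with $x=C'2^jN\lambda$ and $C'$ large. Outside an event of probability $e^{-30N\lambda}$, all links at all levels satisfy
\[
\varphi_G(\xi)\le C\eta+C\Delta\sqrt{N\lambda}\le C\sqrt\omega\,\lambda/\sqrt L .
\]
Since $\|\xi\|_2\le M\sqrt{LN}$, we also have $\Lt{(R-R_{j_*})\xi}\le CT/\sqrt L$. Summing the $j_*+1\le C\omega$ links gives
\begin{equation}\label{eq:chain}
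\dist_2\bigl(2\re R\xi,\ C\omega^2\sqrt\lambda\,\phi\,\mathcal C_I\bigr)\le C\gamma\qquad\text{for all }R\in\mathcal R .
\end{equation}

\emph{Step 4: union bound.} For a given $N$ there are at most $(2n+1)^N$ pairs $(I,J)$, and there are $j_*+1\le e^\lambda$ values of $\phi$. So \eqref{eq:chain} holds for all choices with probability at least $1-m^{-11}$. Suppose that the conclusions of Lemma \ref{le:vec} hold as well.

Given $\mu$, take the smallest allowed $\phi\ge\|B_\mu\|_F$. By \eqref{eq:rows} and \eqref{eq:close}, condition \eqref{eq:class} holds, so \eqref{eq:chain} applies to $z_\mu$. If $\phi\le2\|B_\mu\|_F$, this is the assertion. Otherwise $\phi\le1/L$, and \eqref{eq:chain} gives $\Lt{z_\mu}\le C\gamma$, which also implies it.
\end{proof}

From now on we work on the event of Lemma \ref{le:key}. The rest of the proof of Theorem \ref{th:iso} is deterministic. Let $Y$ avoid $I$ and let $p\in\R^m$ satisfy
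\[
\|Y\|_*\le K,\qquad\Lo{p-\A(Y)}\le K\sqrt{\lambda/L}.
\]
Split $z_\mu$ into a point of $\Lambda\|B_\mu\|_F\,\mathcal C_I$ and a remainder of $L_2$ norm at most $C\gamma$. Since $\Lambda\sqrt{\lambda/L}\le C\gamma$, we obtain the approximate orthogonality relation
\begin{equation}\label{eq:orth}
|\langle z_\mu,p\rangle|\le C\gamma\bigl(K\|B_\mu\|_F+\Lt p\bigr).
\end{equation}

\begin{lemma}\label{le:block}
For all admissible triples and all $\mu$,
\[
\bigl|\Lt{z_\mu}-\sqrt2\,\|B_\mu\|_F\bigr|\le C\gamma .
\]
\end{lemma}

\begin{proof}
Let $\phi=\|B_\mu\|_F$. Write $z_\mu=\sum_{t\in I}z_t$, where $z_t=(2\re\overline{a_i(t)}c_i(t))_i$, and put $V^2=\sum_t\Lt{z_t}^2$. Let $u_t^*$ be row $t$ of $B_\mu$. Replacing $c_i$ by $B_\mu a_i$ turns $z_t$ into $\A(e_tu_t^*+u_te_t^*)$. Hence \eqref{eq:close} and Lemma \ref{le:vec}(a) give
\begin{equation}\label{eq:V}
|V-\sqrt2\,\phi|\le C\eta\le C\gamma .
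\end{equation}

For $S\subset I$, let $z_S=\sum_{t\in S}z_t$. This is the vector $z_{\mu'}$ for the triple $(N,S,J)$, where $\mu'$ is obtained from $\mu$ by restricting $v$ to $S$. Moreover $\|B_{\mu'}\|_F\le\phi$. By \eqref{eq:close}, $z_{I\setminus S}$ is within $C/\sqrt L$ in $L_1$ of some $\A(Y)$, where $Y$ avoids $S$ and $\|Y\|_*\le2$. So \eqref{eq:orth} gives
\[
|\langle z_S,z_{I\setminus S}\rangle|\le C\gamma\bigl(\phi+\Lt{z_{I\setminus S}}\bigr).
\]
For a uniformly random subset $S$ of $I$,
\[
4\,\E\langle z_S,z_{I\setminus S}\rangle=\Lt{z_\mu}^2-V^2,\qquad4\,\E\Lt{z_{I\setminus S}}^2=\Lt{z_\mu}^2+V^2 .
\]
Therefore $|\Lt{z_\mu}^2-V^2|\le C\gamma(\phi+\Lt{z_\mu}+V)$. The lemma follows from \eqref{eq:V} and \eqref{eq:elem}.
\end{proof}

Next we add the blocks. Call a Hermitian matrix $Z$ \emph{$q$-partite} if the indices can be colored with $q$ colors so that $Z_{tt'}=0$ whenever $t$ and $t'$ have the same color.

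\begin{lemma}\label{le:partite}
Let $Z$ be $q$-partite with $\|Z\|_*\le1$, and let $\phi=\|Z\|_F$. Then $\A(Z)=z+h+e$, where
\[
\|z\|_\infty\le C\sqrt q\,\omega^2\lambda\,\phi,\qquad\bigl|\Lt z-\phi\bigr|+\Lt h\le Cq^{3/2}\varepsilon,\qquad\Lo e\le Cq\sqrt{\lambda/L}.
\]
\end{lemma}

\begin{proof}
Let $\rho_t=|Z|_{tt}$, where $|Z|=(Z^2)^{1/2}$. Relabel the indices so that $\rho_t$ is nonincreasing, and define $\kappa_j$ as in \eqref{eq:dyadic}. Level $j$ consists of the indices $2^j\le t<2^{j+1}$. Split each level by color and list the parts as $I_1,\dots,I_H$ in order of increasing level. Then $H\le2q\lambda$.

Let $J_g=I_1\cup\dots\cup I_{g-1}$, let $B_g$ be the restriction of $Z$ to $I_g\times J_g$, and let $\phi_g=\|B_g\|_F$. Since $Z$ vanishes on each $I_g\times I_g$,
\[
Z=\sum_g(B_g+B_g^*),\qquad2\sum_g\phi_g^2=\phi^2 .
\]
If $I_g$ lies in level $j$, put $N_g=2^{j+1}$ and $\beta_g=5\kappa_j$. The triple $(N_g,I_g,J_g)$ is admissible, and
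\begin{equation}\label{eq:sums}
\sum_g\phi_g\le C\sqrt{q\lambda}\,\phi,\qquad\sum_g\beta_g\le Cq\sqrt\lambda .
\end{equation}

We claim that $B_g=\beta_gB_{\mu_g}$ for some measure $\mu_g$. We use the Gaussian identity behind the little Grothendieck theorem \cite{Pis}. Let $\zeta$ be a standard complex Gaussian vector. Put $x=|Z|^{1/2}\zeta$ and $x'=\operatorname{sgn}(Z)x$. Then $\E xx'^*=Z$, $\E|x(t)|^2=\rho_t$ and $\E\|x'\|_2\le1$.

Let $\tilde v(t)=\sqrt{\rho_t}\,x(t)/|x(t)|$ for $t\in I_g$, with $\tilde v(t)=0$ if $\rho_t=0$. Let $\tilde u$ be the restriction of $x'$ to $J_g$. Conditioning on $x(t)$ and using $\E|x(t)|=\sqrt{\pi\rho_t}/2$, we get
\[
B_g=\frac2{\sqrt\pi}\,\E\,\tilde v\tilde u^* .
\]
Since $\|\tilde v\|_\infty\le\sqrt2\,\kappa_jN_g^{-1/2}$, the vector $\tilde v$ lies in $2\kappa_j$ times the convex hull of the vectors $v$ allowed in atoms. Also $\tilde u\in2\|\tilde u\|_2\operatorname{conv}\mathcal U_{J_g}$. The claim follows because $8/\sqrt\pi<5$ and $v=0$ is allowed.

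Put $z_g=\beta_gz_{\mu_g}$, $p_g=z_1+\dots+z_g$ and $p_*=\max_g\Lt{p_g}$. By \eqref{eq:close} and \eqref{eq:sums}, $p_{g-1}$ is within $Cq\sqrt{\lambda/L}$ in $L_1$ of $\A(Y_g)$, where $Y_g$ is the restriction of $Z$ to $J_g\times J_g$. In the same way, $e:=\A(Z)-p_H$ satisfies the stated bound. The matrix $Y_g$ avoids $I_g$ and has $\|Y_g\|_*\le1$. So \eqref{eq:orth} gives
\[
|\langle z_g,p_{g-1}\rangle|\le C\gamma\,(q\phi_g+\beta_gp_*).
\]
Write $\alpha=q^{3/2}\varepsilon$. Summing and using \eqref{eq:sums}, we find for every $g$ that
\begin{equation}\label{eq:pyth}
\Bigl|\Lt{p_g}^2-\sum_{g'\le g}\Lt{z_{g'}}^2\Bigr|\le C\alpha(\phi+p_*).
\end{equation}

Let $V^2=\sum_g\Lt{z_g}^2$. Lemma \ref{le:block} and \eqref{eq:sums} give $|V-\phi|\le C\alpha$. Taking the maximum over $g$ in \eqref{eq:pyth} yields $p_*\le C(V+\alpha)$. Now \eqref{eq:pyth} with $g=H$ and \eqref{eq:elem} give $|\Lt{p_H}-\phi|\le C\alpha$.

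Finally, by Lemma \ref{le:key}, each $z_g$ is within $C\beta_g\gamma$ in $L_2$ of a vector whose entries are bounded by $\Lambda\phi_g$. Let $z$ be the sum of these vectors and let $h=p_H-z$. The remaining bounds follow from \eqref{eq:sums}.
\end{proof}

\subsection{Proof of Theorem \ref{th:iso}}
Assume $\|Z\|_*=1$. Let $Z^\circ$ be the off-diagonal part of $Z$, let $\phi=\|Z^\circ\|_F$, and let $q=\lceil9/\delta^2\rceil$.

Under a random $q$-coloring, two distinct indices share a color with probability $1/q$. So there is a coloring for which the same-color part $Z_2$ of $Z^\circ$ has $\|Z_2\|_F\le\phi/\sqrt q$. The matrix $Z_1=Z^\circ-Z_2$ is $q$-partite. Moreover
\[
Z_2=2\,\E_\pi Z_2^\pi,
\]
where $\pi$ is a uniformly random $2$-coloring and $Z_2^\pi$ keeps the entries of $Z_2$ whose indices have different colors under $\pi$.

Restricting a matrix to the diagonal blocks of a partition does not increase its nuclear norm. Hence $Z_1$ and all $Z_2^\pi$ have nuclear norm at most $4$. Apply Lemma \ref{le:partite} to $Z_1/4$ and to each $2$-partite matrix $Z_2^\pi/4$, and average over $\pi$. We get $\A(Z^\circ)=z+h+e$, where $z$ comes from $Z_1$ alone and
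\begin{align*}
\Lt z&\ge(1-q^{-1/2})\phi-Cq^{3/2}\varepsilon,&\|z\|_\infty&\le C\sqrt q\,\omega^2\lambda\,\phi,\\
\Lt h&\le2q^{-1/2}\phi+Cq^{3/2}\varepsilon,&\Lo e&\le Cq\sqrt{\lambda/L}.
\end{align*}
If $\Lt z>\phi/2$, pairing with $z$ gives
\begin{equation}\label{eq:off}
\Lt{\A(Z^\circ)}\ge\Lt z-\Lt h-\frac{\|z\|_\infty\Lo e}{\Lt z}\ge(1-\delta)\phi-C\delta^{-3}\varepsilon .
\end{equation}
Otherwise $\phi\le Cq^{3/2}\varepsilon$, because $q\ge9$. Then the final bound in \eqref{eq:off} holds trivially for a larger $C$.

For each $l$, the pattern of $Z-Z^\circ$ is constant in $k$, while the pattern of $Z^\circ$ sums to zero over $k$. Therefore
\[
\Lt{\A(Z)}^2=\Lt{\A(Z^\circ)}^2+\Lt{\A(Z-Z^\circ)}^2 .
\]
Also $\tn Z^2=\phi^2+\tn{Z-Z^\circ}^2$. Combining \eqref{eq:off} with Lemma \ref{le:vec}(b) proves \eqref{eq:iso}. \qed

\subsection{Proof of Theorem \ref{th:main}}
Write $L=KL_0(r)$ with $K\ge C_0$. Then $\omega\le C\log(3K)\log(3r\log n)$ and $\lambda\le C\log(3K)\log n$. So $r\varepsilon^2\le C\log^7(3K)/K$. For large $C_0$, Theorem \ref{th:iso} with $\delta=1/12$ gives
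\begin{equation}\label{eq:use}
\Lt{\A(Z)}\ge\frac{11}{12}\tn Z-\frac{\|Z\|_*}{12\sqrt r}\qquad\text{for all Hermitian }Z .
\end{equation}

Let $Z=\hat X-X_0$. Since $-Z\preceq X_0$, the $j$th largest eigenvalue of $-Z$ is at most that of $X_0$. So the positive eigenvalues of $-Z$ sum to at most $\sqrt r\|Z\|_F+\|X_0-X_{0,r}\|_*$. Now $\|Z\|_*$ equals $\tr Z$ plus twice this sum, and thus
\begin{equation}\label{eq:cone}
\|Z\|_*\le3\sqrt r\,\tn Z+2\|X_0-X_{0,r}\|_* .
\end{equation}
Inserting this in \eqref{eq:use} gives
\begin{equation}\label{eq:final}
\tn Z\le\frac32\Lt{\A(Z)}+\frac{\|X_0-X_{0,r}\|_*}{4\sqrt r}.
\end{equation}
Feasibility gives $\Lt{\A(Z)}\le2\tau/\sqrt m$, and \eqref{eq:main} follows. \qed

\subsection{Proof of Theorem \ref{th:gauss}}
By \eqref{eq:pars}, $\sum_i(a_ia_i^*)^2\preceq M^4nm\,I_n$. By Lemma \ref{le:tropp}(ii), with probability at least $1-n^{-10}$,
\[
\Bigl\|\frac1m\sum_iw_ia_ia_i^*\Bigr\|\le C\sigma\sqrt{\frac{\log n}L}.
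\]
Let $Z=\hat X-X_0$. Optimality of $\hat X$ gives $\Lt{\A(Z)}^2\le2\langle w,\A(Z)\rangle$. By \eqref{eq:final} and \eqref{eq:cone},
\[
\frac49\tn Z^2\le C\sigma\sqrt{\frac{\log n}L}\,\|Z\|_*\le C\sigma\sqrt{\frac{r\log n}L}\,\tn Z .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:schell}}
(i) The matrix $W=\hat X-x_0x_0^*$ has at most one negative eigenvalue. Although $Z=\Gamma\circ W$ may have many, we show that
\begin{equation}\label{eq:schellcone}
\|Z\|_*\le3\sqrt s\,\tn Z .
\end{equation}
Together with \eqref{eq:use} for $r=s$, this gives $\tn Z\le\frac32\Lt{\A(Z)}\le3\tau/\sqrt m$.

For $\alpha\in\R$, let $\Psi_\alpha$ be diagonal with entries $e^{-(t-\alpha)^2/b^2}$, and let $W_\alpha=\Psi_\alpha W\Psi_\alpha$. Then
\[
W_\alpha(t,t')=Z(t,t')\,g\Bigl(\alpha-\frac{t+t'}2\Bigr),\qquad g(\alpha)=e^{-2\alpha^2/b^2}.
\]
So $Z=\nu^{-1}\int W_\alpha\,d\alpha$, where $\nu=\int g=b\sqrt{\pi/2}$. Each $W_\alpha$ has at most one negative eigenvalue, whence $\|W_\alpha\|_*\le\tr W_\alpha+2\|W_\alpha\|_F$. It follows that
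\[
\|Z\|_*\le\tr Z+\frac2\nu\int\|W_\alpha\|_F\,d\alpha .
\]
Let $G(\alpha)=\max_{0\le c\le n}g(\alpha-c)$. Then $\int G=n+\nu$ and $\int\|W_\alpha\|_F^2/G(\alpha)\,d\alpha\le\nu\|Z\|_F^2$. The Cauchy--Schwarz inequality gives
\[
\|Z\|_*\le\tr Z+2\sqrt{1+s}\,\|Z\|_F\le\sqrt{5+4s}\;\tn Z,
\]
which implies \eqref{eq:schellcone}.

(ii) We propagate phases along overlapping blocks, in the manner of \cite{IVW}. Let $Q_1,\dots,Q_s$ be the blocks and let $U_j=Q_j\cup Q_{j+1}$ for $j<s$. Let $\alpha_j$ be the Frobenius norm of the restriction of $W$ to $U_j\times U_j$. Since $\Gamma\ge e^{-2}$ on these squares,
\[
\sum_j\alpha_j\le C\sqrt s\,\|Z\|_F .
\]

Let $\hat x_j\hat x_j^*$ be a best rank-one approximation of $\hat X$ on $U_j\times U_j$. It is within $2\alpha_j$ of the restriction of $x_0x_0^*$. If $u^*v\ge0$, then
\[
2\|uu^*-vv^*\|_F^2\ge\|u-v\|_2^2\|u+v\|_2^2\ge\|u-v\|_2^2\|v\|_2^2 .
\]
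Hence $\delta_j:=\dist(\hat x_j,x_0|_{U_j})\le3\sqrt{s/\chi}\,\alpha_j$.

Choose the phases of the $\hat x_j$ successively, so that $\hat x_{j+1}$ is as close as possible to $\hat x_j$ on $Q_{j+1}$. The two vectors then differ there by at most $\delta_j+\delta_{j+1}$. Let $\zeta_j$ be unimodular with $\|\hat x_j-\zeta_jx_0|_{U_j}\|_2=\delta_j$. Then
\[
|\zeta_j-\zeta_{j+1}|\sqrt{\chi/s}\le2(\delta_j+\delta_{j+1}).
\]
Summing gives $\max_j|\zeta_j-\zeta_1|\le C\chi^{-1}s^{3/2}\|Z\|_F$. Let $\hat x$ equal $\hat x_j$ on $Q_j$ for $j<s$, and $\hat x_{s-1}$ on $Q_s$. Then $\|\hat x-\zeta_1x_0\|_2\le\max_j|\zeta_j-\zeta_1|+\sum_j\delta_j$, and (i) gives the claim.

(iii) Let $P\ge0$ be the largest integer with $L(2P+1)\le n$, so that $P+1\ge n/(3L)$. Let $x=n^{-1/2}(1,\dots,1)^\top$. For $u\perp x$ put $W=xu^*+ux^*$, and consider the conditions
\[
\sum_{t'-t=j}\overline{d_l(t)}\,d_l(t')\,W(t,t')=0,\qquad|j|\le P,\quad1\le l\le L .
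\]
Since $W$ is Hermitian, these are $L(2P+1)\le n$ real linear equations in $2n-2>n$ real unknowns. Take a unit solution $u$. The vectors $x_\pm=(x\pm u)/\sqrt2$ are orthonormal, and $x_+x_+^*-x_-x_-^*=W$. Only the differences $|t-t'|>P$ contribute to $\A(Z)$, so
\[
\|\A(Z)\|_\infty\le M^2e^{-(P+1)^2/(2b^2)}\sum_{t,t'}|W(t,t')|\le2M^2n\,e^{-s^2/(18L^2)}.
\]

On the other hand, $u$ has mean zero and norm one. So $|u(t+1)-u(t)|\ge n^{-3/2}$ for some $t$. This difference equals $\sqrt n\,(W(t+1,t)-W(t,t))$, and hence $\|Z\|_F\ge\frac12e^{-1/2}n^{-2}$. The two bounds give (iii). \qed

\section{Discussions}\label{sec:disc}
Up to logarithmic factors, the cost of partial coherence in the CDP model is one mask per coherent mode. At that cost, PhaseLift has an error proportional to the average noise level, uniformly over all waves.

Several questions remain. We have not determined the correct logarithmic factor in the number of masks, and we do not expect the powers in $L_0(r)$ to be sharp. Our orthogonality argument is specific to the Euclidean norm. An analogue of Theorem \ref{th:iso} for $\|\A(Z)\|_1/m$, with a dimension-free leading constant, would be a step toward tolerating a constant fraction of gross errors at every rank. It would also be useful to extend Theorem \ref{th:schell} to general coherence functions and to photon-counting noise.

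\appendix
\section{Proof of auxiliary lemmas}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{le:vec}]
We show that each part fails with probability at most $m^{-12}$. This suffices because $m\ge3$.

(a) Fix $t$. For each $l$, the expression
\[
\frac1n\sum_k\bigl(2\re\overline{a_{k,l}(t)}\,u^*a_{k,l}\bigr)^2
\]
is a real quadratic form on $\{u:u(t)=0\}\cong\R^{2n-2}$. By \eqref{eq:pars} it lies between $0$ and $4M^4\|u\|_2^2$. Its mean is $2\|u\|_2^2$, because $\E d^2=0$. These forms are independent for different $l$. Lemma \ref{le:tropp}(i) and a union bound over $t$ give
\[
\bigl|\Lt{\A(e_tu^*+ue_t^*)}^2-2\|u\|_2^2\bigr|\le C\sqrt{\lambda/L}\,\|u\|_2^2,
\]
which implies (a).

(b) Let $A$ have rows $\pm(1,|d_l(1)|^2-1,\dots,|d_l(n)|^2-1)$, with independent random signs. The rows are centered, have sub-Gaussian norm at most $C$, and are isotropic because $\E|d|^4=2$. For $z=(\tr Z,Z_{11},\dots,Z_{nn})$ we have
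\[
\|Az\|_2=\sqrt L\,\Lt{\A(Z)},\qquad\|z\|_2=\tn Z,\qquad\|z\|_1\le2\|Z\|_* .
\]
Apply Lemma \ref{le:dev} with $x=12\lambda$.

(c) Let $\mathcal B$ be the unit ball of $\ell_\infty^m$. We must bound $\dist_2(\Phi u,\frac T2\mathcal B)$. For $1\le N\le n$, let $\mathcal V_N$ be the set of vectors with at most $N$ nonzero entries, each of modulus at most $N^{-1/2}$. Fix $u\in\mathcal V_N$ and consider
\[
\varphi_u=\dist_2(\Phi u,\ C\sqrt\omega\,\mathcal B).
\]
This is a convex function of the masks, and it is $(LN)^{-1/2}$-Lipschitz by the identity in \eqref{eq:pars}. Hoeffding's inequality gives $\E\varphi_u^2\le1/(2L)$ for large $C$. So $\varphi_u\le L^{-1/2}$ with probability at least $1/2$.

The set $\mathcal V_N$ has a Euclidean $m^{-1}$-net of size at most $e^{CN\lambda}$. Apply Lemma \ref{le:tal} with $x=C'N\lambda$, take a union bound over the nets, and use \eqref{eq:pars} for points off the nets. With the required probability,
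\[
\varphi_u\le C\sqrt{\lambda/L}\qquad\text{for all $N$ and all $u\in\mathcal V_N$}.
\]

Now let $\|u\|_2\le1$. Sort its entries by decreasing modulus and group those with ranks in $[2^j,2^{j+1})$. This writes $u=\sum_j\kappa_ju_j$ with $u_j\in\mathcal V_{2^j}$, where $\kappa_j$ is as in \eqref{eq:dyadic} for the sorted values $|u(t)|^2$. By the triangle inequality,
\[
\dist_2\bigl(\Phi u,\ C\sqrt{\lambda\omega}\,\mathcal B\bigr)\le C\lambda/\sqrt L .
\]
This is (c) for sufficiently large $C_1$.
\end{proof}

\end{document}
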